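\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ns}[1]{\|#1\|_{\Sigma}}
\newcommand{\GS}{\operatorname{GS}}

\begin{document}
\title{A short proof of the error estimate for Euler discretization\\ of high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-index saddle dynamics is often integrated by an explicit Euler step followed by Gram--Schmidt orthonormalization. Zhang, Zhang and Zheng proved that this scheme is first-order accurate on finite time intervals when the force and the Hessian are globally Lipschitz and the step size is small. We give a short, self-contained proof of their theorem. The orthonormalization is handled by one entrywise comparison, involving the triangular Gram--Schmidt factor and its inverse transpose. Under the same Lipschitz conditions, the proof covers every index and every step size, gives an explicit constant that does not involve the space dimension, and applies unchanged to non-gradient systems.
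\end{abstract}

\section{Introduction}
The saddle points of an energy function describe how its stable states are connected. High-index saddle dynamics (HiSD) \cite{YinSISC} searches for a saddle point of Morse index $k$ by evolving a position together with $k$ orthonormal directions, and reduces to the gentlest ascent dynamics \cite{EZho} when $k=1$. It underlies the construction of solution landscapes \cite{YinPRL} and has a generalization (GHiSD) to non-gradient systems \cite{YinSCM}.

Numerical analysis of HiSD concerns either the convergence of the iterates to a saddle point \cite{DuShi,Luo} or their distance from the exact trajectory on a finite time interval. The basic result of the second kind is due to Zhang, Zhang and Zheng \cite[Theorem 4.3]{ZZZ}: the Euler scheme with Gram--Schmidt orthonormalization has error $O(\tau)$ for small step sizes $\tau$. The main task is to show that orthonormalization moves the directions by only $O(\tau^2)$. Their proof estimates the inner products and the lengths of the intermediate vectors, runs an induction through the Gram--Schmidt process under a smallness condition on $\tau$, and bounds the normalizing factors from both sides. Later work treats sphere-constrained dynamics \cite{ZZZsphere}, a semi-implicit scheme \cite{LuoSemi} and a scheme without Lagrange multiplier terms \cite{ZZZund}. The last two again use inductions over the directions.

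General tools offer other routes to the same bound. The theory of nearest-point projection methods \cite[Section IV.4]{HLW} does not apply verbatim, as noted in \cite[Remark 2]{LuoSemi}, but integrators that orthonormalize by QR factorization were already studied in \cite{DRV,Hig}. One can argue that the Gram--Schmidt map is smooth near the set of matrices with orthonormal columns and fixes that set. Taylor expansion and compactness then give a quadratic bound, as they do for general retractions \cite{BAC}. This argument does not identify the constant or control its dependence on the dimension. The closest quantitative result is that of Jiang, Ma, So and Zhang \cite[Lemma A.3]{JMSZ}, who follow the QR factors along a line segment and estimate their derivatives. They obtain the Frobenius-norm version of Lemma \ref{lemGS} below, with constant $\sqrt{10}/2$.

In this paper we replace these arguments by an observation on triangular matrices. If $R$ is upper triangular with positive diagonal, then each entry of $R-I$ is at most, in absolute value, the corresponding entry of
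\[
R-R^{-\top}=R^{-\top}(R^\top R-I).
\]
For the Gram--Schmidt factor of an Euler step we have $\|R^{-1}\|\le1$ and $R^\top R-I=O(\tau^2)$, and the required bound follows. No induction over the directions, no regularity of the Gram--Schmidt map and no restriction on $\tau$ is needed. The textbook recursion for Euler's method then proves the theorem, under the assumptions of \cite{ZZZ}.

The idea of treating orthonormalization as an $O(\tau^2)$ perturbation of the Euler step is taken from \cite{ZZZ}. Our matrix form of the direction equations is familiar from continuous orthonormalization \cite{DRV}, and the formula for $R^\top R$ is also the starting point in \cite{JMSZ}. Bounds for $R-I$ in terms of $R^\top R-I$ belong to the perturbation theory of the Cholesky factorization \cite{EM}, and we claim no priority for so elementary a matrix inequality. Our contribution is the short proof of the error estimate that it yields. None of the results just cited is used in that proof.

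Section 2 puts HiSD in matrix form and bounds its solution and its vector field. Section 3 proves the error estimate. Section 4 covers GHiSD, and Section 5 concludes.

\section{Formulation of high-index saddle dynamics}
Let $E$ be a twice differentiable energy on $\mathbb R^N$, with force $F=-\nabla E$ and negative Hessian $J=-\nabla^2E$. Fix $1\le k\le N$ and $\beta,\gamma,T>0$. The index-$k$ saddle dynamics \cite{YinSISC} is
\begin{equation}\label{sadk}
\left\{
\begin{aligned}
\frac{dx}{dt}&=\beta\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\frac{dv_i}{dt}&=\gamma\Big(I-v_iv_i^\top-2\sum_{j=1}^{i-1}v_jv_j^\top\Big)J(x)v_i,\quad 1\le i\le k,
\end{aligned}
\right.
\end{equation}
with $x(0)=x_0$ and orthonormal initial directions $v_i(0)=v_{i,0}$. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and adopt the hypothesis of \cite{ZZZ}.

\medskip
\noindent\textbf{Assumption A:} For some $L>0$ and all $x,y\in\mathbb R^N$,
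\[
\|J(x)-J(y)\|+\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|F(x)\|\le L(1+\|x\|).
\]
Since $J$ is the Jacobian of $F$, this implies $\|J(x)\|\le L$.
\medskip

To measure errors, let $\ns{A}$ be the sum of the Euclidean norms of the columns of a matrix $A$. This norm is nondecreasing in the absolute value of each entry, and
\begin{equation}\label{norm}
\|A\|\le\ns{A},\qquad \ns{CA}\le\|C\|\,\ns{A}.
\end{equation}

Set $V=[v_1,\dots,v_k]$ and $z=[x,V]\in\mathbb R^{N\times(k+1)}$. Let $U=U(z)$ be the upper triangular matrix determined by
\[
U+U^\top=V^\top\big(J(x)+J(x)^\top\big)V,
\]
and let $G(z)=\gamma(J(x)V-VU)$. With $J=J(x)$, the $i$th column of $G$ is
\begin{equation}\label{col}
\gamma\Big(Jv_i-v_iv_i^\top Jv_i-\sum_{j=1}^{i-1}v_jv_j^\top(J+J^\top)v_i\Big).
\end{equation}
As $J$ is symmetric, (\ref{sadk}) reads
\begin{equation}\label{ode}
\frac{dz}{dt}=f(z):=\big[\beta(I-2VV^\top)F(x),\ G(z)\big],\qquad z(0)=z_0=[x_0,V_0].
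\end{equation}
The symmetry of $J$ will not be used again. The definition of $U$ gives
\begin{equation}\label{tan}
V^\top G+G^\top V=\gamma(DU+U^\top D),\qquad D:=I-V^\top V.
\end{equation}
Finally, put
\begin{equation}\label{const}
\rho=(1+\|x_0\|)e^{\beta LT},\qquad B=\big((2k+1)\beta+k(k+1)\gamma\big)L\rho,
\end{equation}
and let $K=\{[x,V]:\ 1+\|x\|\le\rho,\ V^\top V=I\}$.

\begin{lemma}\label{lemK}
Under Assumption A, problem (\ref{ode}) has a unique solution on $[0,T]$, and this solution lies in $K$. Moreover,
\begin{equation}\label{lip}
\ns{f(z)}\le B,\qquad \ns{f(z)-f(z')}\le4B\ns{z-z'},\qquad z,z'\in K.
\end{equation}
\end{lemma}
\begin{proof}
Since $f$ is locally Lipschitz, there is a unique local solution. By (\ref{tan}), along this solution $D$ satisfies the linear equation $dD/dt=-\gamma(DU+U^\top D)$ with $D(0)=0$, so $D=0$. Hence $I-2VV^\top$ is orthogonal and $\|dx/dt\|\le\beta L(1+\|x\|)$. Gronwall's inequality gives $1+\|x(t)\|\le(1+\|x_0\|)e^{\beta Lt}$. The solution thus cannot leave the compact set $K$ before time $T$, and so exists on $[0,T]$.

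By (\ref{col}) and (\ref{ode}), the columns of $f$ are linear combinations of products, each consisting of one factor $F$, $J$ or $J^\top$ and at most three factors $v_j$ or $v_j^\top$. The absolute values of all the coefficients add up to $(2k+1)\beta+\sum_{i=1}^k2i\gamma=B/(L\rho)$. On $K$ each product has norm at most $L\rho$. Changing one factor at a time shows that its values at $z$ and $z'$ differ by at most $(L+3L\rho)\ns{z-z'}\le4L\rho\ns{z-z'}$. This proves (\ref{lip}).
\end{proof}

\section{Numerical analysis for index-$k$ saddle dynamics}
We treat all indices together, including $k=1$.

\subsection{Explicit Euler scheme}
For a matrix $Y$ with linearly independent columns, let $\GS(Y)$ be the result of applying Gram--Schmidt orthonormalization to these columns. By construction, $Y=\GS(Y)R$ with $R$ upper triangular with positive diagonal.

Let $N_T$ be a positive integer, $\tau=T/N_T$ and $t_n=n\tau$. With $V_n=[v_{1,n},\dots,v_{k,n}]$ and $z_n=[x_n,V_n]$, the scheme analyzed in \cite{ZZZ} is
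\begin{equation}\label{scheme}
\left\{
\begin{aligned}
x_n&=x_{n-1}+\tau\beta(I-2V_{n-1}V_{n-1}^\top)F(x_{n-1}),\\
V_n&=\GS\big(V_{n-1}+\tau G(z_{n-1})\big),
\end{aligned}
\right.\qquad 1\le n\le N_T.
\end{equation}

\subsection{Auxiliary estimate}
The following lemma is all that we need about orthonormalization.

\begin{lemma}\label{lemGS}
Let $V,W\in\mathbb R^{N\times k}$ satisfy $V^\top V=I$ and $V^\top W+W^\top V=0$. Then $Y=V+W$ has linearly independent columns, and
\[
\ns{Y-\GS(Y)}\le\ns{W}^2.
\]
\end{lemma}
\begin{proof}
We have $Y^\top Y=I+W^\top W$, so $\|Ya\|\ge\|a\|$ for all $a\in\mathbb R^k$. The columns are therefore independent, and the factor $R$ in $Y=\GS(Y)R$ satisfies
\[
R^\top R=I+W^\top W,\qquad \|R^{-1}\|\le1.
\]
The matrix $R^{-\top}$ is lower triangular with diagonal entries $1/r_{ii}>0$. Compare $R-I$ with $R-R^{-\top}$. Above the diagonal they agree, below it $R-I$ vanishes, and on it $|r_{ii}-1|\le|r_{ii}-1/r_{ii}|$ because $1$ lies between $r_{ii}$ and $1/r_{ii}$. Since $Y-\GS(Y)=\GS(Y)(R-I)$, we conclude with (\ref{norm}) that
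\[
\ns{Y-\GS(Y)}\le\ns{R-I}\le\ns{R-R^{-\top}}=\ns{R^{-\top}W^\top W}\le\ns{W}^2.\qedhere
\]
\end{proof}

\subsection{Error estimates}
We now prove the main theorem.

\begin{theorem}\label{thm}
Let Assumption A hold and let the initial directions be orthonormal. For every step size $\tau=T/N_T$, the scheme (\ref{scheme}) is well defined and
\[
\|x(t_n)-x_n\|+\sum_{i=1}^k\|v_i(t_n)-v_{i,n}\|\le Q\tau,\qquad 1\le n\le N_T,
\]
where $Q=Be^{4BT}$ and $B$ is given by (\ref{const}). In particular, $Q$ depends only on $k$, $L$, $T$, $\beta$, $\gamma$ and $\|x_0\|$.
\end{theorem}
\begin{proof}
Suppose $V_{n-1}^\top V_{n-1}=I$. By (\ref{tan}), Lemma \ref{lemGS} applies with $V=V_{n-1}$ and $W=\tau G(z_{n-1})$, so $V_n$ is defined and has orthonormal columns. Also $1+\|x_n\|\le(1+\beta L\tau)(1+\|x_{n-1}\|)$, because $I-2V_{n-1}V_{n-1}^\top$ is orthogonal. Thus $z_0,\dots,z_{N_T}$ are all defined and lie in $K$. Lemma \ref{lemGS} and (\ref{lip}) now give
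\begin{equation}\label{num}
\ns{z_n-z_{n-1}-\tau f(z_{n-1})}\le\ns{\tau G(z_{n-1})}^2\le B^2\tau^2.
\end{equation}
For the exact solution, Lemma \ref{lemK} gives $\ns{f(z(t))-f(z(t_{n-1}))}\le4B^2(t-t_{n-1})$ on $[t_{n-1},t_n]$. Integrating over this interval, we get
\begin{equation}\label{exact}
\ns{z(t_n)-z(t_{n-1})-\tau f(z(t_{n-1}))}\le2B^2\tau^2.
\end{equation}
The error to be estimated is $e_n=\ns{z(t_n)-z_n}$. By (\ref{num}), (\ref{exact}) and (\ref{lip}),
\[
e_n\le(1+4B\tau)e_{n-1}+3B^2\tau^2,\qquad e_0=0.
\]
Summing the geometric series yields $e_n\le\frac34B\tau\big((1+4B\tau)^n-1\big)\le Be^{4BT}\tau$.
\end{proof}

\begin{remark}
Theorem \ref{thm} contains both the index-1 estimate \cite[Theorem 3.4]{ZZZ} and the index-$k$ estimate \cite[Theorem 4.3]{ZZZ}. Those statements do not list $\gamma$ and $x_0$ among the quantities on which the constant depends, but both enter their proofs, through the direction equations and the a priori bound on $x$. Our constant has no additional dependence.
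\end{remark}

\section{Extension to generalized high-index saddle dynamics}
Now let $F:\mathbb R^N\to\mathbb R^N$ be a differentiable vector field that need not be a gradient, and let $J$ be its Jacobian. The GHiSD of \cite{YinSCM} is
\begin{equation}\label{gsad}
\left\{
\begin{aligned}
\frac{dx}{dt}&=\Big(I-2\sum_{j=1}^kv_jv_j^\top\Big)F(x),\\
\frac{dv_i}{dt}&=(I-v_iv_i^\top)J(x)v_i-\sum_{j=1}^{i-1}v_jv_j^\top\big(J(x)+J(x)^\top\big)v_i,\quad1\le i\le k.
\end{aligned}
\right.
\end{equation}
Its error analysis is outlined in \cite[Section 6]{ZZZ}. Here it needs no further computation.

\begin{corollary}
Let $F$ and its Jacobian $J$ satisfy Assumption A, and let the initial directions be orthonormal. Then the conclusions of Theorem \ref{thm}, with $\beta=\gamma=1$, hold for (\ref{gsad}) and its Euler scheme (\ref{scheme}).
\end{corollary}
\begin{proof}
By (\ref{col}), system (\ref{gsad}) is (\ref{ode}) with $\beta=\gamma=1$. The proofs of Lemma \ref{lemK}, Lemma \ref{lemGS} and Theorem \ref{thm} use neither the energy $E$ nor the symmetry of $J$.
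\end{proof}

\section{Conclusions}
Under Assumption A, the first-order accuracy of the orthonormalized Euler scheme for HiSD and GHiSD rests on two algebraic facts. An Euler step changes the Gram matrix of the directions from $I$ to $I+\tau^2G^\top G$, and the Gram--Schmidt correction is no larger than this change. The rest is the usual convergence proof for Euler's method. Numerical experiments showing the first-order rate can be found in \cite[Section 5]{ZZZ}.

The constant in Theorem \ref{thm} has not been optimized and grows quickly with $k$ and $T$. The estimate holds for every step size, but it concerns a fixed time interval and does not assert long-time stability or convergence to a saddle point.

\end{document}
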